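\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\C}{\mathcal C}
\newcommand{\Y}{\mathcal Y}
\newcommand{\OO}{\mathcal O}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\bad}{\text{ bad}}
\newcommand{\used}{\text{ used}}
\allowdisplaybreaks

\title{Volatility estimation under one-sided errors without smoothness:\\
the sharp integrability condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
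A semimartingale is observed through a point process of intensity $n$ above its graph. Bibinger, Jirak and Rei\ss{} estimated its integrated squared volatility at the optimal rate $n^{-1/3}$ when the volatility $\sigma$ is itself a semimartingale bounded away from zero. We show that this rate needs neither regularity nor positivity of $\sigma$. A bound on $\int_0^1|\sigma_t|^{10/3}\log^{2/3}(e+\sigma_t^2)\,dt$ suffices, and no integrand of smaller order does. If $\sigma^2$ ranges over a ball of $L^p$, $p\ge1$, the minimax rate is $n^{-1/3}\vee(\log n/n)^{2(p-1)/(3p-1)}$. The estimator is explicit and uses the first observation below a rising barrier. For locally bounded characteristics, a simpler version estimates the quadratic variation at rate $n^{-1/3}$ under jumps of any activity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that all observations of a semimartingale $(X_t,\,t\in[0,1])$ lie above its path, as the ask quotes in a limit order book lie above the efficient price. The lowest observations then locate the path more accurately than averages of centered noise would. We ask what must be assumed about the volatility in order to turn this accuracy into a fast estimator of the quadratic variation.

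The basic model is
\begin{equation}\label{ito}
X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad t\in[0,1],
\end{equation}
on a filtered space $(\Omega,\F,(\F_t),\P)$ satisfying the usual conditions. Here $W$ is a Brownian motion and $a,\sigma$ are progressively measurable. The target is $IV=\int_0^1\sigma_s^2\,ds$. Bibinger, Jirak and Rei\ss{} \cite{BJR} introduced two observation schemes. In the first, given $X$, the data $(T_j,\Y_j)$ form a Poisson point process (PPP) with intensity
\begin{equation}\label{ppp}
n\lambda\,\1(y\ge X_t)\,dt\,dy .
\end{equation}
The second is the regression-type model
\begin{equation}\label{reg}
Y_i=X_{i/n}+\eps_i,\qquad i=1,\dots,n,
\end{equation}
with i.i.d.\ errors $\eps_i\ge0$, independent of $\F_1$, whose distribution function $F$ is asymptotically linear at zero.

The main theorem of \cite{BJR} gives an estimator of $IV$ with error $\OO_\P(n^{-1/3})$, and this rate is optimal already for constant $\sigma$. It assumes that $\sigma$ is an It\^o semimartingale bounded away from zero and that $X$ and $\sigma$ jump finitely often. The estimator depends on the noise law. It inverts the map from a constant volatility to the second moment of a difference of local minima, so it needs $\sigma$ to be nearly constant over many consecutive bins.

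We replace this inversion by an identity that holds for every semimartingale. What remains is a condition on the size of $\sigma$, which we determine. For a nondecreasing function $\Phi$ with $\Phi(0)=0$, let $\C(\Phi,K)$ be the class of all processes \eqref{ito} with $X_0=0$ and
\[
\int_0^1\big(a_s^2+\Phi(\sigma_s^2)\big)\,ds\le K\quad\text{almost surely.}
\]
The normalization $X_0=0$ is removed in Remark \ref{rem:start}. Write $\mathcal R_n(\Phi)=\inf_{\widehat T}\sup_{\C(\Phi,K)}\E|\widehat T-IV|$ for the minimax risk in model \eqref{ppp}, and put
\begin{equation}\label{phi0}
\Phi_0(x)=x^{5/3}\log^{2/3}(e+x),\qquad
\rho_{n,p}=\Big(\frac{\log n}{n}\Big)^{\frac{2(p-1)}{3p-1}}.
\end{equation}
Theorems \ref{thm:main} and \ref{thm:lower}, together with the parametric lower bound of \cite{BJR}, give
\begin{equation}\label{summary}
\begin{gathered}
\mathcal R_n(\Phi_0)\asymp n^{-1/3},\qquad
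n^{1/3}\mathcal R_n(\Phi)\to\infty\ \text{ if }\Phi(x)=o(\Phi_0(x))\text{ as }x\to\infty,\\
\mathcal R_n(x^p)\asymp n^{-1/3}\vee\rho_{n,p}\quad\text{for every }p\ge1 .
\end{gathered}
\end{equation}
In particular, the rate $n^{-1/3}$ holds over a ball of $L^p$ if and only if $p>5/3$. In the upper bounds the volatility may vanish, be nowhere continuous and react to past observations. The intensity may be an unknown stochastic process. For locally bounded characteristics, Theorem \ref{thm:jumps} gives the rate $n^{-1/3}$ for the quadratic variation under jumps of any activity, and for $IV$ under jump activity below one.

Later work on this model has addressed other questions. Bibinger \cite{B24} and Bibinger, Hautsch and Ristig \cite{BHR} study spot volatility and jump tests. They allow rough volatility, but keep positivity and a H\"older condition in quadratic mean. Bibinger, Gr\"uber and Jirak \cite{BGJ} estimate a tail parameter of the noise. We know of no published result that attains $n^{-1/3}$ for $IV$ without regularity of $\sigma$.

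The closest earlier idea is due to Rei\ss{} and Selk \cite{RS}, see also \cite{RW}. They use optional stopping to estimate functionals of a deterministic boundary without bias. They stop in the vertical direction, and unbiasedness rests on a known H\"older bound or on monotonicity. We stop in time, which needs no such bound and preserves the martingale structure of $X$. The algebraic form of our estimator is that of Zhou's autocovariance correction for centered noise \cite{Zhou}. We also use Lepski's local bandwidth selection \cite{LMS}, Mancini's truncation \cite{Mancini} and the second moment method for mixtures \cite{IS}. The elbow at $p=5/3$ resembles the one between the dense and sparse zones in wavelet estimation \cite{DJKP}.

Section \ref{sec:est} constructs the estimators and Section \ref{sec:rate} states their rates. Section \ref{sec:lower} treats the lower bound and Section \ref{sec:disc} the limits of the results. The longer proofs are in the Appendix.

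\section{Volatility estimation based on barrier crossings}\label{sec:est}

For an interval $I=(t_I,t_I+|I|]$, let $I^-=(t_I-|I|,t_I]$ be its left neighbour and let $m(I)=\min\{\Y_j:T_j\in I\}$ be the local minimum. If $I^-\cup I\subseteq(0,1]$, define the barrier
\begin{equation}\label{barrier}
B^I_s=m(I^-)+\frac{|I|}{n\,(t_I+|I|-s)^2},\qquad t_I<s<t_I+|I|.
\end{equation}
It is known at time $t_I$ and tends to infinity at the end of $I$. Let $(\tau_I,\Y_I)$ be the first observation in the interior of $I$ that lies on or below the barrier, and set
\begin{equation}\label{probe}
\widehat X_I=2\Y_I-B^I_{\tau_I}.
\end{equation}
In model \eqref{ppp}, given $\tau_I$ and everything before it, $\Y_I$ is uniformly distributed between the path and the barrier. Hence $\widehat X_I$ is unbiased for $X_{\tau_I}$, whatever the path and whatever $\lambda$.

We combine these values with a \emph{pilot} $P$, an adapted right-continuous step process that follows $X$ and may be biased. To each jump time $t$ of $P$ we attach an interval $I(t)$ with left endpoint $t$, and we form
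\begin{equation}\label{general}
Q(P)=\sum_{t}\Big\{\big(\widehat X_{I(t)}-P_{t-}\big)^2-\big(\widehat X_{I(t)}-P_t\big)^2\Big\}.
\end{equation}
Throughout, $N=\lceil n^{2/3}\rceil$ and $h=1/N$. This is the order of the bin-width in \cite{BJR}, and $(nh)^{-2}\asymp h$.

For locally bounded volatility one scale is enough. With $I_k=(kh,(k+1)h]$ and $m_k=m(I_k)$, take $P_s=m_{k-2}$ on $[kh,(k+1)h)$, $k\ge2$, and $I(kh)=I_k$. The summands of \eqref{general} become
\[
\xi_k=\big(\widehat X_{I_k}-m_{k-3}\big)^2-\big(\widehat X_{I_k}-m_{k-2}\big)^2 .
\]
For a truncation level $u_n$ we set
\begin{equation}\label{simple}
\widehat{QV}_n=\sum_{k=3}^{N-1}\xi_k,\qquad
\widehat{IV}_n=\sum_{k=3}^{N-1}\xi_k\,\1(|\xi_k|\le u_n).
\end{equation}
The pilot lags one bin behind the barrier. This prevents a single jump of $X$ from inflating both a step of $P$ and the error of the corresponding $\widehat X_{I_k}$.

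Unbounded volatility calls for shorter bins where $X$ moves fast. For $\ell\ge0$ let $\D_\ell$ be the partition of $(0,1]$ into half-open intervals of length $h_\ell=2^{-\ell}h$, and let $\D=\bigcup_\ell\D_\ell$. For $I\in\D_\ell$ and $t\in[t_I,t_I+h_\ell)$ put $m^\ell(t)=m(I^-)$, or $m^\ell(t)=0$ if $t_I=0$. With a constant $\kappa>0$ define
\begin{equation}\label{lepski}
\beta_\ell=\frac{\kappa(\ell+1)}{nh_\ell},\qquad
\hat\ell(t)=\max\big\{\ell\ge1:|m^\ell(t)-m^{\ell-1}(t)|>\beta_\ell\big\},\qquad
P_t=m^{\hat\ell(t)}(t),
\end{equation}
where $\max\emptyset=0$. Note that $2\le\beta_{\ell+1}/\beta_\ell\le4$. We shall see that $\hat\ell$ is almost surely bounded, so $P$ has finitely many jumps. At a jump time $t$, let $L(t)$ be the smallest $\ell$ with $t\in h_\ell\mathbb N$ and $|\Delta P_t|\le6\beta_\ell$. The multiscale estimator is
\begin{equation}\label{multi}
\widetilde{IV}_n=Q(P)\quad\text{with $P$ from \eqref{lepski} and }I(t)=(t,t+h_{L(t)}].
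\end{equation}

\section{The convergence rates of the estimators}\label{sec:rate}

Only two properties of the noise are needed. Large empty rectangles above the path must be unlikely, and small errors must be almost uniformly distributed.

\begin{assump}\label{noise}
The observations are $\Y_j=X_{T_j}+\eps_j$ with $\eps_j\ge0$ and distinct times $T_j\in(0,1]$, at which $X$ is almost surely continuous. The random measure $\mu=\sum_j\delta_{(T_j,\eps_j)}$ is optional, is finite on each set $(0,1]\times[0,x]$, and has predictable compensator $\Lambda(dt)F_t(dy)$. There are constants $\lambda>0$ and $C_1,C_2\ge0$, independent of $n$, such that for all $s<t$ and $x\ge0$
\begin{align}
\P\big(\mu((s,t]\times[0,x])=0\,\big|\,\F_s\big)&\le C_1e^{-\lambda n(t-s)x},\label{N1}\\
\Big|\int_{[0,x]}(2y-x)\,F_t(dy)\Big|&\le C_2\,x^2F_t([0,x])<\infty.\label{N2}
\end{align}
\end{assump}

Model \eqref{ppp} is the case of a Poisson measure $\mu$ independent of $X$, with the filtration enlarged by $\mu$. Then $C_1=1$ and $C_2=0$. The same constants work for any compensator $n\lambda_t\,dt\,dy$ with a predictable, pathwise integrable $\lambda_t\ge\lambda$. Indeed, $\1(\mu((s,t]\times[0,x])=0)\exp(nx\int_s^t\lambda_u\,du)$ is then a nonnegative local martingale in $t$.

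For an interval $I$ as in \eqref{barrier}, let $O_I$ be the oscillation of $X$ over the closure of $I^-\cup I$, and put
\[
e_I=\min_{T_j\in I^-}\eps_j,\qquad R_I=O_I+e_I,\qquad
G_I=B^I_{\tau_I}-X_{\tau_I},\qquad \eta_I=\widehat X_I-X_{\tau_I}.
\]

\begin{prop}\label{prop:probe}
Let $X$ be adapted and c\`adl\`ag, and let Assumption \ref{noise} hold.
\begin{enumerate}
\item[(i)] We have $|m(I^-)-X_s|\le R_I$ on the closure of $I^-\cup I$, and $\P(n|I|e_I>x\,|\,\F_{t_I-|I|})\le C_1e^{-\lambda x}$.
\item[(ii)] The stopping time $\tau_I$ exists almost surely, and
\[
B^I_s-X_s\le e_I+33\,O_I+V_I,\qquad t_I<s\le\tau_I,
\]
where $V_I\ge0$ satisfies $\E[V_I^k\,|\,\F_{t_I}]\le C(k,\lambda,C_1)(n|I|)^{-k}$ for every $k\ge1$.
\item[(iii)] We have $|\eta_I|\le G_I$. If $\E O_I^2<\infty$, then $b_I=\E[\eta_I\,|\,\F_{\tau_I-}]$ satisfies $|b_I|\le G_I\wedge C_2G_I^2$.
\end{enumerate}
\end{prop}

The next identity explains why no regularity of $\sigma$ enters.

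\begin{prop}\label{prop:id}
Let $X$ be a semimartingale and let $P$ be a pilot on $[s_0,1)$ with finitely many jumps. Then
\begin{equation}\label{identity}
\begin{split}
Q(P)-\big([X]_1-[X]_{s_0}\big)&=2\int_{s_0}^1(X_{s-}-P_{s-})\,dX_s+2\sum_t\Delta P_t\,\big(\widehat X_{I(t)}-X_t\big)\\
&\quad+(X_{s_0}-P_{s_0})^2-(X_1-P_{1-})^2 .
\end{split}
\end{equation}
\end{prop}

\begin{proof}
If $P$ is constant on $[u,v)$, It\^o's formula gives
\[
(X_v-P_u)^2-(X_u-P_u)^2=[X]_v-[X]_u+2\int_u^v(X_{s-}-P_{s-})\,dX_s .
\]
Summing over the intervals of constancy proves \eqref{identity} with $X_t$ in place of $\widehat X_{I(t)}$. The general case follows because $x\mapsto(x-P_{t-})^2-(x-P_t)^2$ is affine with slope $2\Delta P_t$.
\end{proof}

If $X$ is a martingale and $C_2=0$, the integral and the sum in \eqref{identity} are martingale terms. What is left to control is their size, and this leads to the main result.

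\begin{thm}\label{thm:main}
Let Assumption \ref{noise} hold, let $K>0$ and choose $\kappa>28/\lambda$. Then, for all $n\ge3$,
\begin{enumerate}
\item[(a)] $\displaystyle\sup_{\C(\Phi_0,K)}\E\big|\widetilde{IV}_n-IV\big|\le Cn^{-1/3}$;
\item[(b)] $\displaystyle\sup_{\C(x^p,K)}\E\big|\widetilde{IV}_n-IV\big|\le C\rho_{n,p}$ for every $p\in(1,5/3]$.
\end{enumerate}
The constant $C$ depends only on $K,\kappa,\lambda,C_1,C_2$ and, in (b), on $p$.
\end{thm}

The estimator depends on neither $p$ nor $K$. Part (a) covers the balls of $L^p$ with $p>5/3$. By stopping, it also gives $\widetilde{IV}_n-IV=\OO_\P(n^{-1/3})$ as soon as $\int_0^1(a_s^2+\Phi_0(\sigma_s^2))\,ds$ is almost surely finite.

\begin{rem}\label{rem:start}
The same rates hold if $X_0$ is arbitrary and unknown. Let $t_0=n^{-2p/(3p-1)}$, with $p=5/3$ in case (a). Subtract $m((0,t_0])$ from the observations after $t_0$, rescale $[t_0,1]$ to $[0,1]$, and apply \eqref{multi}. Only the choice of $t_0$ depends on $p$.
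\end{rem}

For jumps we use the standard framework of \cite{JP}, with no condition on $\sigma$ beyond local boundedness.

\begin{assump}\label{jumps}
Let $r\in(0,2]$, and let $\mathfrak p$ be a Poisson random measure with compensator $\mathfrak q(ds,dz)=ds\,\varrho(dz)$. For a predictable function $\vartheta$,
\[
X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s
+(\vartheta\1_{\{|\vartheta|\le1\}})\star(\mathfrak p-\mathfrak q)_t+(\vartheta\1_{\{|\vartheta|>1\}})\star\mathfrak p_t .
\]
There are stopping times $S_i\uparrow\infty$ and deterministic functions $\Gamma_i\le1$ with $\int\Gamma_i^r\,d\varrho<\infty$ such that $|a_s|\vee|\sigma_s|\le i$ and $|\vartheta(s,z)|\wedge1\le\Gamma_i(z)$ for $s\le S_i$.
\end{assump}

\begin{thm}\label{thm:jumps}
Let Assumptions \ref{noise} and \ref{jumps} hold.
\begin{enumerate}
\item[(a)] For every $r\le2$, we have $\widehat{QV}_n-[X]_1=\OO_\P(n^{-1/3})$.
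\item[(b)] If $r<1$ and $u_n=n^{\varpi-2/3}$ with $0<\varpi\le(1-r)/3$, then $\widehat{IV}_n-IV=\OO_\P(n^{-1/3})$. This remains true if any step process with finitely many jumps is added to $X$.
\end{enumerate}
\end{thm}

Part (b) covers every process admitted by the main theorem of \cite{BJR}. The estimators \eqref{simple} use no information on $X_0$, on $\lambda$ or on the range of $\sigma$. Both theorems carry over to the regression-type model, where any minimum or value $\widehat X_I$ that does not exist is set to zero.

\begin{cor}\label{cor:reg}
Consider model \eqref{reg} with an unknown $F$ such that $F(x)=\lambda_0x+\OO(x^2)$ as $x\downarrow0$, for some $\lambda_0>0$. Then Theorem \ref{thm:jumps} holds. Suppose further that the maximum in \eqref{lepski} is restricted to levels with $\beta_\ell\le1$ and that $\kappa\inf_{0<x\le2}F(x)/x>28$. Then $\widetilde{IV}_n-IV$ is $\OO_\P(n^{-1/3})$ for $X\in\C(\Phi_0,K)$, and $\OO_\P(\rho_{n,p})$ for $X\in\C(x^p,K)$ with $1<p\le5/3$.
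\end{cor}

\section{Lower bounds for the rate of convergence}\label{sec:lower}

We work in model \eqref{ppp} with $\lambda=1$. Other values of $\lambda$ only rescale $n$. The lower bound in \cite[Section 4]{BJR} concerns $X=\sigma W$. It shows that for every $\sigma_0>0$ there is $\delta>0$ with
\[
\liminf_{n\to\infty}\inf_{\widehat T}\max_{\sigma^2\in\{\sigma_0^2,\,\sigma_0^2+\delta n^{-1/3}\}}\P\big(|\widehat T-\sigma^2|\ge\delta n^{-1/3}/2\big)>0 .
\]
Taking $\sigma_0$ small, we see that no rate faster than $n^{-1/3}$ is possible over $\C(\Phi_0,K)$ or $\C(x^p,K)$. For $p=1$ the upper bound in \eqref{summary} is trivial. The following theorem therefore completes the proof of \eqref{summary}.

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for every $K>0$.
\begin{enumerate}
\item[(a)] If $\Phi(x)=o(\Phi_0(x))$ as $x\to\infty$, then for every $A>0$
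\[
\liminf_{n\to\infty}\inf_{\widehat T}\sup_{\C(\Phi,K)}\P\big(|\widehat T-IV|\ge An^{-1/3}\big)\ge c_0 .
\]
\item[(b)] For every $p\in[1,5/3]$ there is $\delta>0$ with
\[
\liminf_{n\to\infty}\inf_{\widehat T}\sup_{\C(x^p,K)}\P\big(|\widehat T-IV|\ge\delta\rho_{n,p}\big)\ge c_0 .
\]
\end{enumerate}
\end{thm}

The point cloud contains holes of area about $\log n/n$ by chance. An upward excursion of that area at an unknown time can therefore not be seen. The difficulty is that a martingale must also move down, and downward moves are visible. We make all of them deterministic. The proof has three steps.

\begin{enumerate}
\item Fix $v>0$ and $D\in\mathbb N$. Let $\bar W$ be a Brownian motion and $\theta_k$ its hitting time of $-kv/D$. For $t\in[(k-1)/D,k/D]$, $k=1,\dots,D$, put
\begin{equation}\label{hard}
X_t=\bar W_{\Theta_t},\qquad
\Theta_t=\min\Big\{\theta_{k-1}+Dv^2\Big(t-\frac{k-1}{D}\Big),\ \theta_k,\ v^2\Big\}.
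\end{equation}
The $\Theta_t$ are bounded stopping times. They are continuous in $t$, with $\Theta_{k/D}=\theta_k\wedge v^2$. So $X$ is a continuous martingale with $[X]=\Theta$. On an extension of the space it has the form \eqref{ito} with $a=0$ and $\sigma_t^2\in\{0,Dv^2\}$. Moreover
\begin{equation}\label{budget}
IV=\theta_D\wedge v^2,\qquad\int_0^1\Phi(\sigma_t^2)\,dt\le\Phi(Dv^2)/D .
\end{equation}

\item Consider the events
\[
E_1=\Big\{\theta_D\le\tfrac14v^2,\ \max_{u\le\theta_D}\bar W_u\le v\Big\},\qquad
E_2=\Big\{\tfrac34v^2\le\theta_D\le v^2,\ \max_{u\le\theta_D}\bar W_u\le v\Big\}.
\]
By scaling, $c_0=\P(E_1)\wedge\P(E_2)>0$ depends on neither $v$ nor $D$. Let $\mathbb Q_i$ be the law of the observations given $E_i$. Every estimator satisfies
\begin{equation}\label{test}
\P\big(|\widehat T-IV|\ge v^2/4\big)\ge c_0\Big(\mathbb Q_1(\widehat T\ge v^2/2)+\mathbb Q_2(\widehat T<v^2/2)\Big)
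\ge c_0\big(1-\|\mathbb Q_1-\mathbb Q_2\|_{TV}\big).
\end{equation}

\item On both events, $X$ consists of upward excursions from the staircase $f(t)=-\lceil Dt\rceil v/D$. In Appendix \ref{app:lower} we show that $\mathbb Q_1$ and $\mathbb Q_2$ are both close to the law $\mathbb Q_0$ of the PPP above $f$, provided that $4nv\le D\log D$. We then choose $v$ and $D$.
\end{enumerate}

For each $n$ the argument uses a single martingale. The lower bound thus persists even if the law of $X$ is known.

\section{Discussion}\label{sec:disc}

The exponent in $\Phi_0$ has a simple reading. At volatility level $\sigma$, signal and noise balance on bins of length $(n\sigma)^{-2/3}$, and such bins contribute a variance of order $n^{-2/3}\sigma^{10/3}$ per unit of time. The logarithm is the price for not knowing where the bursts of volatility are.

For order book data, the useful feature is that neither the volatility nor the rate of order arrivals has to be modeled. The estimators \eqref{simple} take one pass through the data. The multiscale estimator needs in addition a lower bound on the intensity.

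Some questions are not settled here. We obtain rates, but no limit law and no sharp constant. Jumps are treated only for locally bounded characteristics, and their removal only for $r<1$. The lower bounds are proved for the PPP model. In the regression-type model we need the remainder $\OO(x^2)$ in the expansion of $F$, as in \cite{RS}. The assumption in \cite{BJR} is only $o(x)$, but the estimator there depends on $F$.

\appendix

\section{Proofs of Section \ref{sec:rate}}\label{app:upper}

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$, on the level or on the interval.

\begin{proof}[Proof of Proposition \ref{prop:probe}]
(i) We have $\inf_{I^-}X\le m(I^-)\le\sup_{I^-}X+e_I$. The tail bound is \eqref{N1}.

(ii) Let $t'=t_I+|I|$. For $i\ge0$ put $J_i=(t'-2^{-i}|I|,\,t'-2^{-i-1}|I|]$ and $x_i=4^i/(n|I|)$. On $J_i$ we have $x_i\le B^I_s-m(I^-)\le4x_i$. By \eqref{N1},
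\[
\P\big(\mu(J_i\times[0,x_i/2])=0\,\big|\,\F_{t_I}\big)\le C_1\exp(-\lambda2^{i-2}).
\]
Let $i^*$ be the smallest index from which on all these rectangles contain a point. Then $4^{i^*}$ has bounded conditional moments of every order. We take $V_I=4x_{i^*}$.

Let $i$ be the smallest index with $i\ge i^*$ and $x_i\ge2O_I$, so that $x_i\le x_{i^*}\vee8O_I$. Since $m(I^-)\ge X_s-O_I$, we have $B^I_s-X_s\ge x_i/2$ on $J_i$. Hence some observation in $J_i$ lies on or below the barrier. Up to the end of $J_i$ there are only finitely many such observations, so there is a first one. For $t_I<s\le\tau_I$ we get
\[
B^I_s-X_s\le R_I+4x_i\le e_I+33\,O_I+V_I .
\]

(iii) Write $\tau=\tau_I$. The process $g_s=B^I_s-X_{s-}$ is predictable on the interior of $I$, and $G_I=g_\tau$ is $\F_{\tau-}$-measurable. If $\eps\in[0,G_I]$ is the error of the observation at $\tau$, then $\eta_I=2\eps-G_I$. Thus $|\eta_I|\le G_I$ and $|b_I|\le G_I$. By (i) and (ii), $\E G_I^2<\infty$.

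Every bounded $\F_{\tau-}$-measurable variable equals $\chi_\tau$ for a bounded predictable process $\chi$. The predictable set $Z=\{(s,y):t_I<s\le\tau,\ 0\le y\le g_s\}$ contains exactly one point of $\mu$. Using the compensation formula, then \eqref{N2}, and then the compensation formula again, we obtain
\begin{align*}
|\E[\chi_\tau\eta_I]|&=\Big|\E\int_Z\chi_s(2y-g_s)\,F_s(dy)\Lambda(ds)\Big|\\
&\le C_2\,\E\int_Z|\chi_s|\,g_s^2\,F_s(dy)\Lambda(ds)=C_2\,\E\big[|\chi_\tau|G_I^2\big].
\end{align*}
This gives $|b_I|\le C_2G_I^2$.
\end{proof}

\subsection{Analysis of the multiscale estimator}

In this subsection Assumption \ref{noise} holds, $\kappa\lambda\ge28$, and $X$ is as in \eqref{ito} with
\[
\E X_0^4\lesssim1,\qquad\int_0^1(a_s^2+\sigma_s^2)\,ds\lesssim1\quad\text{almost surely.}
\]
For $I\in\D_\ell$ write $\beta_I=\beta_\ell$. If $t_I=0$, we set $I^-=\emptyset$ and $e_I=|X_0|$, and we keep the definitions of $O_I$ and $R_I$. Then, for every $I\in\D_\ell$,
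\begin{equation}\label{track}
|m^\ell(t_I)-X_s|\le R_I\quad\text{for all $s$ in the closure $\bar I$.}
\end{equation}
Call $I\in\D$ \emph{bad} if $R_I>\beta_I/2$. Call it \emph{used} if $I=I(t)$ for a jump time $t$ of $P$. Whether $I$ is used is known at time $t_I$.

Fix $\gamma\in(1,2)$. Put $g(x)=x^2\wedge x^\gamma$, $c_s=1+\sigma_s^2$ and $q_I=\int_Ic_s\,ds$. Define
\[
\Sigma=\sum_{I\in\D}\beta_I^4\,g(q_I/\beta_I^2),\qquad
S=h+\sum_{I\bad}\beta_I^4(R_I/\beta_I)^{2\gamma},\qquad
\rho^2=h+\E X_0^4+\E\Sigma .
\]
We assume $\rho<\infty$, which will be verified for both classes. Recall that $\beta_0^2\asymp h$.

\begin{lem}\label{lem:bad}
We have $\E S\lesssim\rho^2$, and $\E\sum_{I\in\D_\ell,\,I\bad}R_I^2\lesssim1$ for every $\ell$.
\end{lem}

\begin{proof}
Let $I\in\D_\ell$ with $t_I>0$. By Proposition \ref{prop:probe}(i) and the Cauchy--Schwarz inequality,
\[
\E\big[e_I^4\1(e_I>\beta_I/4)\big]\lesssim(nh_\ell)^{-4}e^{-\lambda\kappa(\ell+1)/8}.
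\]
There are $2^\ell N$ intervals at level $\ell$, and $32e^{-28/8}<1$. Hence
\begin{equation}\label{alarms}
\E\sum_{I\in\D,\,t_I>0}e_I^4\,\1(e_I>\beta_I/4)\lesssim N(nh)^{-4}\sum_{\ell\ge0}32^\ell e^{-\lambda\kappa\ell/8}\lesssim h .
\end{equation}
On a bad interval, the larger of $O_I$ and $e_I$ is at least $R_I/2>\beta_I/4$. Therefore
\[
\beta_I^4(R_I/\beta_I)^{2\gamma}\,\1(I\bad)\lesssim\beta_I^4\,g(O_I^2/\beta_I^2)+\beta_I^{4-2\gamma}e_I^{2\gamma}\,\1(e_I>\beta_I/4).
\]
For $t_I>0$ the last term is controlled by \eqref{alarms}. Its sum over the intervals with $t_I=0$ is dominated by a geometric series and is $\lesssim X_0^4$.

For the first term we use the Burkholder--Davis--Gundy inequality for moderate functions \cite[Chapter IV, \S4]{RY}. It gives $\E g(\sup_tM_t^2)\le C_\gamma\E g([M]_\infty)$ for every continuous local martingale $M$ with $M_0=0$. Apply it to the martingale part of $X/\beta_I$ on $I^-\cup I$. The squared oscillation of the drift there is $\lesssim|I|\le q_I$. Since $g$ is increasing and $g(2x)\le4g(x)$, we obtain
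\[
\E g(O_I^2/\beta_I^2)\lesssim\E g(q_I/\beta_I^2)+\E g(q_{I^-}/\beta_I^2).
\]
Summing over $I$ proves the first claim.

For the second claim, note that $\E\sum_{I\in\D_\ell}O_I^2\lesssim1$ and $\E X_0^2\lesssim1$. On a bad interval with $t_I>0$ we have $R_I^2\lesssim O_I^2+\beta_0^{-2}e_I^4\1(e_I>\beta_I/4)$, and \eqref{alarms} applies.
\end{proof}

Each bad interval contributes at least $\beta_I^4/16\ge\beta_0^4/16$ to $S$, so almost surely there are only finitely many. Let $\ell^*(t)$ be one plus the largest level of a bad interval whose closure contains $t$. If there is no such interval, let $\ell^*(t)=0$.

\begin{lem}\label{lem:pilot}
Almost surely $\hat\ell\le\ell^*$, the pilot \eqref{lepski} has finitely many jumps, and
\begin{equation}\label{piloterr}
|P_t-X_t|\le3\beta_{\ell^*(t)}\quad(0\le t<1),\qquad|P_{t-}-X_t|\le3\beta_{\ell^*(t)}\quad(0<t\le1).
\end{equation}
At each jump time, $L(t)\le\ell^*(t)$. For $k\ge1$,
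\begin{equation}\label{count}
\sum_{I\used}\beta_I^k\le N\beta_0^k+3\cdot4^k\sum_{I\bad}\beta_I^k .
\end{equation}
\end{lem}

\begin{proof}
Write $\ell^*=\ell^*(t)$. By \eqref{track}, $|m^j(t)-X_t|\le\beta_j/2$ for all $j\ge\ell^*$. Hence $|m^j(t)-m^{j-1}(t)|\le\beta_j$ for $j>\ell^*$, which means $\hat\ell(t)\le\ell^*$. By the definition of $\hat\ell$,
\[
|P_t-X_t|\le\beta_{\ell^*}/2+\sum_{\hat\ell(t)<j\le\ell^*}\beta_j\le3\beta_{\ell^*}.
\]
As $\ell^*$ is bounded, $P$ is determined by finitely many step functions $m^j$. So $P$ has finitely many jumps, and $P_{t-}$ results from applying \eqref{lepski} to the values $m^j(t-)$. These obey the same bounds, which proves \eqref{piloterr}.

It also follows that $P_t$ and $P_{t-}$ are the same function of $(m^j(t))_{j\le\ell^*}$ and $(m^j(t-))_{j\le\ell^*}$, respectively. A jump at $t$ therefore forces $t\in h_{\ell^*}\mathbb N$. Its size is at most $6\beta_{\ell^*}$, so $L(t)\le\ell^*$.

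There are at most $N$ jump times with $\ell^*(t)=0$. Any other jump time is an endpoint or the midpoint of a bad interval $I$ of level $\ell^*(t)-1$, and then $\beta_{L(t)}\le4\beta_I$. This proves \eqref{count}.
\end{proof}

\begin{prop}\label{prop:oracle}
We have $\E|\widetilde{IV}_n-IV|\lesssim\rho$.
\end{prop}

\begin{proof}
For a used interval put $\Delta_I=\Delta P_{t_I}$, so that $|\Delta_I|\le6\beta_I$. Insert $\widehat X_I-X_{t_I}=(X_{\tau_I}-X_{t_I})+\eta_I$ into \eqref{identity}. This gives
\begin{equation}\label{decomp}
\widetilde{IV}_n-IV=2\int_0^1H_s\,dX_s+2\sum_{I\used}\Delta_I(\eta_I-b_I)+2\sum_{I\used}\Delta_Ib_I+X_0^2-(X_1-P_{1-})^2
\end{equation}
with the predictable process
\[
H_s=X_s-P_{s-}+\sum_{I\used}\Delta_I\1(t_I<s\le\tau_I).
\]
By \eqref{count},
\begin{equation}\label{four}
\sum_{I\text{ used or bad}}\beta_I^4\lesssim S .
\end{equation}
By \eqref{piloterr}, $(X_1-P_{1-})^4\lesssim S$. So the two boundary terms in \eqref{decomp} have mean $\lesssim\rho$.

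\emph{The integral.} A time $s$ lies in one interval per level, and the $\beta_\ell$ grow geometrically. Together with \eqref{piloterr} this yields
\[
H_s^2\lesssim\beta_0^2+\sum_{I\text{ used or bad}}\beta_I^2\,\1(s\in\bar I).
\]
Since $x\le1+g(x)$, we have $\beta_I^2q_I\le\beta_I^4+\beta_I^4g(q_I/\beta_I^2)$. Hence $\int_0^1H_s^2c_s\,ds\lesssim S+\Sigma$. It\^o's isometry, and the Cauchy--Schwarz inequality for the drift, give $\E(\int_0^1H_s\,dX_s)^2\lesssim\rho^2$.

\emph{The centered noise.} Put $x_I=1\vee(G_I/\beta_I)$. By Proposition \ref{prop:probe}(ii),
\begin{equation}\label{xI}
x_I\lesssim1+\frac{R_I}{\beta_I}\1(I\bad)+\frac{V_I}{\beta_I},\qquad
\E\big[(V_I/\beta_I)^k\,\big|\,\F_{t_I}\big]\lesssim1\quad(1\le k\le4).
\end{equation}
Because $\E[\eta_I-b_I\,|\,\F_{\tau_I-}]=0$, each process $s\mapsto\1(I\used)\Delta_I(\eta_I-b_I)\1(\tau_I\le s)$ is a square-integrable martingale. It has a single jump, of size at most $12\beta_I^2x_I$. Let $M$ be the sum of these martingales over the levels $\ell\le\bar\ell$. Then $\E M_1^2=\E\sum_s(\Delta M_s)^2$.

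Several intervals may contribute to the same jump of $M$, but they belong to distinct levels. For such a family let $T=\max_I\beta_I^2x_I^\gamma$. Then $\beta_I^2\le T$ and $\beta_I^2x_I\le T^{1/\gamma}\beta_I^{2-2/\gamma}$. As $\gamma>1$, summing the geometric series gives $\sum_I\beta_I^2x_I\lesssim T$. Thus $(\Delta M_s)^2\lesssim T^2\le\sum_I\beta_I^4x_I^{2\gamma}$. By \eqref{four} and \eqref{xI},
\[
\E M_1^2\lesssim\E\sum_{I\used}\beta_I^4x_I^{2\gamma}\lesssim\E S\lesssim\rho^2 .
\]
Only finitely many intervals are used, so Fatou's lemma allows us to let $\bar\ell\to\infty$.

\emph{The bias.} By Proposition \ref{prop:probe}(iii), \eqref{xI} and \eqref{count} with $k=3$,
\[
\E\sum_{I\used}|\Delta_Ib_I|\lesssim\E\sum_{I\used}\beta_I^3x_I^2\lesssim N\beta_0^3+\E\sum_{I\bad}\beta_IR_I^2 .
\]
Here $N\beta_0^3\lesssim h^{1/2}\le\rho$. The levels with $\beta_\ell\le\rho$ contribute $\lesssim\rho$ to the last sum, by the second claim of Lemma \ref{lem:bad}. On the other levels, a bad interval satisfies $\beta_IR_I^2\lesssim\rho^{-1}\beta_I^4(R_I/\beta_I)^{2\gamma}$. These levels contribute $\lesssim\E S/\rho\lesssim\rho$.
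\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Remark \ref{rem:start}]
By Proposition \ref{prop:oracle} it suffices to bound $\Sigma$, and we do so pathwise. In case (a) put $p=5/3$. In both cases $\int_0^1c_s^p\,ds\lesssim1$. Choose $\gamma=(1+p)/2$.

Let $c^*(t)=\sup\{q_I/|I|:t\in I\in\D\}$ be the dyadic maximal function of $c$. Put
\[
z_\ell(t)=h_\ell c^*(t)/\beta_\ell^2,\qquad\psi(z)=z^{-p}g(z)=z^{2-p}\wedge z^{\gamma-p}.
\]
Since $g$ is increasing,
\begin{equation}\label{level}
\sum_{I\in\D_\ell}\beta_\ell^4\,g(q_I/\beta_\ell^2)\le\frac{\beta_\ell^4}{h_\ell}\int_0^1g(z_\ell)\,dt
=h_\ell^{3p-5}\Big(\frac{\kappa(\ell+1)}{n}\Big)^{4-2p}\int_0^1(c^*)^p\,\psi(z_\ell)\,dt .
\end{equation}
We have $z_{\ell+1}\le z_\ell/8$ and $z_0\lesssim c^*$. Let $\ell_0(t)$ be the first level with $z_\ell(t)\le1$. Since $\gamma<p<2$, there is $\alpha=\alpha(p)<1$ with
\begin{equation}\label{geom}
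\psi(z_\ell)\lesssim\alpha^{|\ell-\ell_0|},\qquad\ell_0+1\lesssim\log(e+c^*).
\end{equation}

(a) Summing \eqref{level} with the help of \eqref{geom} gives
\[
\Sigma\lesssim n^{-2/3}\int_0^1(c^*)^{5/3}(\ell_0+1)^{2/3}\,dt\lesssim n^{-2/3}\int_0^1\Phi_0(c^*)\,dt .
\]
Write $\Phi_0=\varphi^{5/3}$ with the increasing convex function $\varphi(x)=x\log^{2/5}(e+x)$. Jensen's inequality gives $\varphi(c^*)\le(\varphi\circ c)^*$. By Doob's inequality in $L^{5/3}$, $\int\Phi_0(c^*)\lesssim\int\Phi_0(c)\lesssim1$. Hence $\Sigma\lesssim n^{-2/3}$.

(b) Let
\begin{equation}\label{wn}
w_n=(\log n/n)^{2p/(3p-1)},\qquad\text{so that}\quad\rho_{n,p}=w_n^{1-1/p}.
\end{equation}
If $h_\ell\ge w_n$, then $\ell+1\lesssim\log n$. As $3p-5\le0$, the factor in front of the last integral in \eqref{level} is then
\[
\lesssim w_n^{3p-5}(\log n/n)^{4-2p}=\rho_{n,p}^2 .
\]
By \eqref{geom} and Doob's inequality in $L^p$, these levels together contribute $\lesssim\rho_{n,p}^2\int(c^*)^p\lesssim\rho_{n,p}^2$. For $h_\ell<w_n$ we use $g(x)\le x^2$ and H\"older's inequality:
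\[
\sum_{I\in\D_\ell}q_I^2\le\Big(\sum_{I\in\D_\ell}q_I^p\Big)^{2/p}\le\Big(h_\ell^{p-1}\int_0^1c_s^p\,ds\Big)^{2/p}\lesssim h_\ell^{2-2/p}.
\]
The sum over these levels is $\lesssim w_n^{2-2/p}=\rho_{n,p}^2$. Since $h\lesssim\rho_{n,p}^2$, the theorem follows.

In the setting of Remark \ref{rem:start}, the omitted part of $IV$ is at most $\int_0^{t_0}c_s\,ds\lesssim t_0^{1-1/p}=n^{-2(p-1)/(3p-1)}$. By the Burkholder--Davis--Gundy inequality and \eqref{N1}, the new initial value satisfies
\[
\E\big(X_{t_0}-m((0,t_0])\big)^4\lesssim t_0^{2-2/p}+(nt_0)^{-4}=2n^{-4(p-1)/(3p-1)}.
\]
Rescaling time replaces $\lambda$ by $\lambda(1-t_0)$, and $\kappa\lambda(1-t_0)\ge28$ for large $n$. So Proposition \ref{prop:oracle} and the bounds on $\Sigma$ give the same rates.
\end{proof}

\subsection{Jumps and the regression-type model}

\begin{proof}[Proof of Theorem \ref{thm:jumps}]
We first localize, keeping $\mu$ unchanged. Set $a,\sigma,\vartheta$ to zero after $S_i$, and set $\vartheta$ to zero where $|\vartheta|>i$. The new process equals $X$ on an event whose probability tends to one as $i\to\infty$. After compensating the large jumps, we may therefore assume that
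\[
X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s+\vartheta\star(\mathfrak p-\mathfrak q)_t ,
\]
where $a$ and $\sigma$ are bounded, and $|\vartheta|\le\Gamma$ for a bounded function $\Gamma$ with $\int\Gamma^r\,d\varrho<\infty$.

(a) We prove
\begin{equation}\label{QVbound}
\E\big|\widehat{QV}_n-[X]_1\big|\lesssim h^{1/2},
\end{equation}
with a constant that depends on $X$ only through bounds for $a$, $\sigma$ and $\int\Gamma^2d\varrho$. Put $\Delta_k=m_{k-2}-m_{k-3}$ and $\zeta_k=\widehat X_{I_k}-X_{kh}$, so that $|\zeta_k|\le O_{I_k}+G_{I_k}$. By Doob's inequality and Proposition \ref{prop:probe},
\begin{equation}\label{cond}
\E\big[R_{I_k}^2+G_{I_k}^2+\zeta_k^2\,\big|\,\F_{(k-1)h}\big]\lesssim h .
\end{equation}
Moreover $|\Delta_k|\le R_{I_{k-1}}+R_{I_{k-2}}$, and $|X_s-m_{k-2}|\le R_{I_{k-1}}+O_{I_k}$ on $\bar I_k$.

Apply \eqref{identity} with $s_0=2h$. The two boundary terms and $[X]_{2h}$ have mean $\lesssim h$. The stochastic integral has second moment $\lesssim h$. It remains to treat $\sum_k\Delta_k\zeta_k$.

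Let $\bar\zeta_k=\E[\zeta_k\,|\,\F_{kh}]$. The variable $\zeta_k$ is $\F_{(k+1)h}$-measurable and $\Delta_k$ is $\F_{(k-1)h}$-measurable. So the $\Delta_k(\zeta_k-\bar\zeta_k)$ are martingale differences, and \eqref{cond} gives
\[
\E\Big(\sum_k\Delta_k(\zeta_k-\bar\zeta_k)\Big)^2\le\sum_k\E[\Delta_k^2\zeta_k^2]\lesssim Nh^2=h .
\]
By optional stopping and Proposition \ref{prop:probe}(iii), $|\bar\zeta_k|\lesssim h+\E[G_{I_k}^2\,|\,\F_{kh}]$. Using \eqref{cond} once more, $\sum_k\E|\Delta_k\bar\zeta_k|\lesssim Nh^{3/2}=h^{1/2}$. This proves \eqref{QVbound}.

(b) Let $X'=X-(\vartheta\1_{\{\Gamma>\sqrt h\}})\star\mathfrak p$. Primes denote statistics computed from $X'$ with the same $\mu$. Since $r<1$, we have $\int\Gamma\,d\varrho<\infty$, so the drift of $X'$ is bounded uniformly in $n$. Hence \eqref{QVbound} holds for $X'$. Also
\[
\E\big|[X']_1-IV\big|\le\int_{\{\Gamma\le\sqrt h\}}\Gamma^2\,d\varrho\lesssim h^{1-r/2}\le h^{1/2}.
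\]
The jumps of $X'$ are at most $\sqrt h$. For a martingale $M$ with $M_0=0$ and $j\ge2$, the Burkholder--Rosenthal inequality states that
\[
\E\sup|M|^j\le C_j\big(\E\langle M\rangle_\infty^{j/2}+\E\sup|\Delta M|^j\big).
\]
It gives $\E(O'_{I_k})^j\lesssim h^{j/2}$. By Proposition \ref{prop:probe}, $\E|\xi_k'|^j\lesssim h^j$ for every fixed $j$. For large $j$ we conclude that
\[
\P\big(\max_k|\xi_k'|>u_n\big)\lesssim N(h/u_n)^j\to0 .
\]

The observed boundary differs from $X'$ by a step process. The number $\nu_n$ of its jumps is $\OO_\P(h^{-r/2})$, because $\varrho(\Gamma>\sqrt h)\lesssim h^{-r/2}$. This stays true when finitely many further jumps are added. The term $\xi_k$ depends on four bins and is invariant under a vertical shift of the data. So $\xi_k\ne\xi_k'$ for at most $4\nu_n$ indices. On the event $\{\max_k|\xi_k'|\le u_n\}$ we obtain
\[
\big|\widehat{IV}_n-\widehat{QV}{}'_n\big|\le8u_n\nu_n=\OO_\P\big(n^{\varpi-(2-r)/3}\big)=\OO_\P(n^{-1/3}).\qedhere
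\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
We add fictitious observations so that Assumption \ref{noise} holds, and then show that they do not affect the estimators. Fix $A\ge1$. To the points $(i/n,\eps_i)$ add an independent PPP with intensity $n\1(y>A)\,dt\,dy$, and enlarge the filtration by all these points. The compensator has $\Lambda(dt)=\sum_i\delta_{i/n}(dt)+n\,dt$. The kernel $F_t$ is the error law at the times $i/n$ and Lebesgue measure on $(A,\infty)$ at all other times.

Let $\lambda=\inf_{0<x\le2A}F(x)/x$, which lies in $(0,1/2]$. For $x\ge2A$, the probability in \eqref{N1} is at most $e^{-n(t-s)x/2}$. For $x<2A$, it is at most $\exp(-(n(t-s)-1)F(x))$. So \eqref{N1} holds with $C_1=e$.

Inequality \eqref{N2} holds trivially with $C_2=1$ for $x\ge1$. For $x<1$ only the times $i/n$ matter, and
\[
\int_{[0,x]}(2y-x)\,F(dy)=xF(x)-2\int_0^xF(y)\,dy=\OO(x^3)=\OO\big(x^2F(x)\big).
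\]
Thus both theorems apply to the augmented data.

By Proposition \ref{prop:probe}(i), the point that attains $m(I^-)$ has error at most $R_I$. By part (ii), the point at $\tau_I$ has error at most $e_I+33\,O_I+V_I$. Both bounds use only that the boundary path is bounded. Whenever they are at most $A$, the statistics $m(I^-)$ and $\widehat X_I$ agree with those computed from the real data.

For the estimators \eqref{simple}, the moment bounds give $\max_k(e_{I_k}+V_{I_k})\to0$ in probability. Each $O_{I_k}$ is bounded by the oscillation of the whole path. So the real and the augmented estimators agree with a probability whose lower limit in $n$ tends to one as $A\to\infty$. This proves the first assertion.

For \eqref{multi} take $A=1$. By Lemma \ref{lem:bad} and $\rho\to0$, with probability tending to one no interval with $\beta_I>1/4$ is bad. By Lemma \ref{lem:pilot}, only levels with $\beta_\ell\le1$ then enter the estimator. By \eqref{alarms}, with probability tending to one, $e_I\le1/4$ on all these levels. Finally, $\sup_IO_I\to0$ by continuity, and $\E\sum_{I\used}V_I^4\lesssim\E S\to0$ by \eqref{four} and \eqref{xI}. Hence the two estimators agree with probability tending to one.
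\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We keep the notation of Section \ref{sec:lower} and assume
\begin{equation}\label{invisible}
4nv\le D\log D .
\end{equation}
The durations $d_k=\theta_k-\theta_{k-1}$ are i.i.d., and by the reflection principle $\P(d_k>uv^2)\le1/(D\sqrt u)$. On $E_1\cup E_2$ we have $0\le X-f\le2v$. Within the $k$-th interval of length $1/D$, the path equals $f$ except during an initial stretch of length $d_k/(Dv^2)$.

For such a path let $U=\{(t,y):f(t)\le y<X_t\}$, with area $|U|$. Given $X$, the law of the observations is $\mathbb Q_0$ conditioned on having no point in $U$. Its density with respect to $\mathbb Q_0$ is
\[
\mathcal L_X=e^{n|U|}\,\1(\text{no point lies in }U).
\]
For two such paths $X$ and $X'$,
\[
\int\mathcal L_X\mathcal L_{X'}\,d\mathbb Q_0=e^{n|U\cap U'|},\qquad
|U\cap U'|\le\frac{2v}{D}\sum_{k=1}^DZ_k,\qquad Z_k=\frac{d_k\wedge d_k'\wedge v^2}{v^2}.
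\]
Now let $X'$ be an independent copy of $X$. Without conditioning, the $Z_k$ are i.i.d.\ with values in $[0,1]$ and $\P(Z_k>u)\le1/(D^2u)$. Therefore $\E Z_k\le(1+2\log D)/D^2$. By convexity and \eqref{invisible},
\[
\E e^{2nvZ_k/D}\le1+e^{2nv/D}\,\E Z_k\le1+D^{-3/2}(1+2\log D).
\]
For $i=1,2$ it follows that
\begin{align*}
\chi^2(\mathbb Q_i,\mathbb Q_0)&=\E\big[e^{n|U\cap U'|}-1\,\big|\,E_i\cap E_i'\big]
\le c_0^{-2}\,\E\Big[\exp\Big(\frac{2nv}{D}\sum_{k=1}^DZ_k\Big)-1\Big]\\
&\le c_0^{-2}\Big(\exp\big(D^{-1/2}(1+2\log D)\big)-1\Big).
\end{align*}
So $\|\mathbb Q_1-\mathbb Q_2\|_{TV}\to0$ as $D\to\infty$. In view of \eqref{budget} and \eqref{test}, it remains to choose $v$ and $D\to\infty$ such that \eqref{invisible} holds and $\Phi(Dv^2)/D\le K$.

(a) Take $v^2=4An^{-1/3}$ and $D=\lceil16\sqrt A\,n^{5/6}/\log n\rceil$. For large $n$ we have $4nv/D\le\frac12\log n\le\log D$. Moreover $Dv^2\asymp n^{1/2}/\log n\to\infty$, and
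\[
\Phi_0(Dv^2)\asymp n^{5/6}/\log n\asymp D .
\]
Since $\Phi=o(\Phi_0)$, we get $\Phi(Dv^2)/D\to0$.

(b) With $w_n$ from \eqref{wn}, take $v^2=4\delta\rho_{n,p}$ and $D=\lceil1/w_n\rceil$. For $\delta\le2^{-8}$ and large $n$,
\[
4nv/D\le8\sqrt\delta\,n\,w_n^{(3p-1)/(2p)}=8\sqrt\delta\,\log n\le\tfrac12\log n\le\log D .
\]
Finally $(Dv^2)^p/D=(4\delta)^p(Dw_n)^{p-1}\le2(4\delta)^p$, which is at most $K$ for small $\delta$.\qed

\begin{thebibliography}{99}

\bibitem{B24} M. Bibinger (2024). Inference on the intraday spot volatility from high-frequency order prices with irregular microstructure noise. \emph{J. Appl. Probab.} \textbf{61}, 858--885.

\bibitem{BGJ} M. Bibinger, A. Gr\"uber and M. Jirak (2026). Asset-specific limit order microstructure noise: Parameter estimation and empirical evidence. arXiv:2608.05838.

\bibitem{BHR} M. Bibinger, N. Hautsch and A. Ristig (2026). Jump detection in high-frequency order prices. \emph{J. Econometrics} \textbf{253}, 106133.

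\bibitem{BJR} M. Bibinger, M. Jirak and M. Rei\ss{} (2016). Volatility estimation under one-sided errors with applications to limit order books. \emph{Ann. Appl. Probab.} \textbf{26}, 2754--2790. arXiv:1408.3768.

\bibitem{DJKP} D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard (1996). Density estimation by wavelet thresholding. \emph{Ann. Statist.} \textbf{24}, 508--539.

\bibitem{IS} Yu. I. Ingster and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.

\bibitem{JP} J. Jacod and P. Protter (2012). \emph{Discretization of Processes}. Springer.

\bibitem{LMS} O. V. Lepski, E. Mammen and V. G. Spokoiny (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. \emph{Ann. Statist.} \textbf{25}, 929--947.

\bibitem{Mancini} C. Mancini (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \emph{Scand. J. Stat.} \textbf{36}, 270--296.

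\bibitem{RS} M. Rei\ss{} and L. Selk (2017). Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli} \textbf{23}. arXiv:1407.4229.

\bibitem{RW} M. Rei\ss{} and M. Wahl (2019). Functional estimation and hypothesis testing in nonparametric boundary models. \emph{Bernoulli} \textbf{25}. arXiv:1708.02854.

\bibitem{RY} D. Revuz and M. Yor (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.

\bibitem{Zhou} B. Zhou (1996). High-frequency data and volatility in foreign-exchange rates. \emph{J. Bus. Econom. Statist.} \textbf{14}, 45--52.

\end{thebibliography}
\end{document}
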